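# Marshall lemma in discrete $k$-monotone estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every $k\ge 2$, we prove that least squares projection onto the $k$-monotone sequences on $\mathbb N$ increases the supremum distance between two distribution functions by a factor of at most $4k-3$. Neither distribution needs to satisfy a shape constraint, and in this generality no factor below $2k-1$ is possible. For the total variation distance, the best factor is exactly $2k-1$.

Keywords: discrete splines, $k$-monotone, least squares, Marshall lemma, misspecification, total positivity

## 1 Introduction

### 1.1 A short history

Marshall (1970) observed that the least concave majorant of the empirical distribution function $\mathbb F_n$ is at least as close as $\mathbb F_n$, in supremum norm, to any concave distribution function on $[0,\infty)$. For the distribution function $\hat F_n$ of the least squares estimator (LSE) of a convex density, Dümbgen et al. (2007) obtained $\|\hat F_n-F\|_\infty\le2\|\mathbb F_n-F\|_\infty$ whenever $F$ has a convex density. Balabdaoui and Durot (2015) proved the same bound for the LSE of a convex probability mass function (pmf) on $\mathbb N$, introduced by Durot et al. (2013).

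Convexity is the case $k=2$ of $k$-monotonicity. With $\Delta f(z)=f(z+1)-f(z)$, let
$$\mathcal C=\{f\in\ell_2(\mathbb N):(-\Delta)^kf\ge0\}.$$
For a pmf $p$ with distribution function $F$, let $\hat p$ be the $\ell_2$-projection of $p$ onto $\mathcal C$, and let $\hat F$ be the cumulative sum of $\hat p$. The LSE $\hat p_n$ is the projection of the empirical pmf $\bar p_n$. Giguelay (2017) showed that it converges at rate $1/\sqrt n$ in $\ell_r$ for $r\ge2$. This does not control $\hat F_n$ when the support is infinite.

We ask whether Marshall's inequality needs convexity, either of the estimator or of the target. It needs neither. For all $k\ge2$ and all pmfs $p,q$ on $\mathbb N$, with distribution functions $F,G$, we show that
$$\|\hat F-\hat G\|_\infty\le(4k-3)\|F-G\|_\infty,\qquad \|\hat p-\hat q\|_r\le(2k-1)\|p-q\|_r\quad(1\le r\le\infty).$$
The second constant is optimal for $r=1$. The optimal constant in the first inequality is at least $2k-1$, so it grows linearly in $k$, but we do not determine its exact value. These lower bounds concern arbitrary pairs $p,q$. When $k=2$ and $q$ is convex, the constant $2$ of Balabdaoui and Durot (2015) is smaller than ours.

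### 1.2 Convex versus $k$-monotone

When $k=2$, the difference $\hat F_n-\mathbb F_n$ changes sign at each knot, so one can work between two successive knots. For $k\ge3$ this localization is no longer available. We use instead the fact that a projection onto a polyhedron is piecewise affine, as Lebair and Shen (2015) did for constrained regression splines. This reduces the problem to bounding orthogonal projections onto discrete splines, uniformly in the knots.

For ordinary splines, the $L_\infty$ bound is de Boor's conjecture. It was proved by Shadrin (2001), who also conjectured the value $2k-1$, and Volkov (2005) obtained the companion bound for primitives. Neither theorem gives an explicit constant. Nor do they apply to the counting measure, and the extension by Keryan and Passenbrunner (2020) requires a measure without atoms.

Our proof does not use these theorems. It starts from Jacobi's representation of a least squares fit as an average of interpolants; see Ben-Tal and Teboulle (1990). The main step is a determinant inequality, Proposition 2.3. It shows that the oscillations of these interpolants decay, on average, at the geometric rate $1-1/k$.

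## 2 Projections onto discrete splines

Fix $k\ge2$ and put $\rho=1-1/k$ and $Lf(z)=\sum_{i=0}^zf(i)$. Intervals are intervals of integers. A number $c$ *has sign* $\sigma\in\{-1,1\}$ if $\sigma c\ge0$.

Let $U$ be the matrix with entries $U(z,t)=1\{z\le t\}$, $z,t\in\mathbb N$, and let $Q^j_t$ be column $t$ of $U^j$. We write $Q_t=Q_t^k$, so that
$$Q_t(z)=\binom{t-z+k-1}{k-1}1\{z\le t\},\qquad(-\Delta)^kQ_t=1_{\{t\}}.$$
For $T=\{t_1<\dots<t_m\}\subset\mathbb N$, let $S_T$ be the span of the $Q_t$, $t\in T$, and let $P_T$ be the orthogonal projection onto $S_T$. We put $t_0=-1$.

For increasing tuples, write $\mathbf x\prec\mathbf t$ if $t_{i-1}<x_i\le t_i$ for all $i$. The minor of $U$ with rows $\mathbf x$ and columns $\mathbf t$ is $1\{\mathbf x\prec\mathbf t\}$. By the Cauchy–Binet formula, the same minor of $U^j$ counts the chains $\mathbf x\prec\dots\prec\mathbf t$ with $j$ steps. In particular, all minors of $U^j$ are nonnegative.

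Call $T$ *complete* if it contains $N-k+1,\dots,N$, where $N=\max T$. Until Proposition 2.4 we assume that $T$ is complete and work on $[0,N]$. By a dimension count, $S_T$ then consists of all $s$ such that $\Delta^ks(t)=0$ for $t\in[0,N-k]\setminus T$. Thus $S_T$ contains the polynomials of degree less than $k$, and the reflection $z\mapsto N-z$ maps $S_T$ to a space of the same kind.

For linear forms $\lambda_i$ on $S_T$, put $[\lambda_1,\dots,\lambda_m]=\det(\lambda_i(Q_{t_j}))$. Let $\varepsilon_z$ be evaluation at $z$, let $\partial_z=\varepsilon_z-\varepsilon_{z+1}$ for $z<N$, and define
$$D(\mathbf x)=[\varepsilon_{x_1},\dots,\varepsilon_{x_m}],\qquad D'(\mathbf y)=[\partial_{y_1},\dots,\partial_{y_{m-1}},\varepsilon_N].$$
For increasing tuples these are minors of $U^k$ and $U^{k-1}$, hence nonnegative. Any $m$ forms that vanish on the constants are linearly dependent, so $\varepsilon_N$ may be replaced by any $\varepsilon_z$ in $D'$. Therefore
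$$D(\mathbf x)=[\varepsilon_{x_1}-\varepsilon_{x_2},\dots,\varepsilon_{x_{m-1}}-\varepsilon_{x_m},\varepsilon_{x_m}]=\sum_{\mathbf y:\ x_i\le y_i<x_{i+1}}D'(\mathbf y).\tag{2.1}$$

If $\mathbf x$ is increasing and $D(\mathbf x)>0$, let $I_{\mathbf x}f$ be the element of $S_T$ that agrees with $f$ at the nodes $x_i$. Let $\varphi_1,\dots,\varphi_m$ be the Lagrange basis at these nodes. Put $\Phi_j=\varphi_1+\dots+\varphi_j$, with $\Phi_j=0$ for $j\le0$ and $\Phi_j=1$ for $j\ge m$. The basis $\Phi_1,\dots,\Phi_m$ is dual to the forms in the bracket in (2.1).

We use Cramer's rule in the following form. If some forms of a basis are replaced by new ones, the bracket is multiplied by the determinant of the new forms applied to the corresponding dual vectors. Finally, put
$$\sigma(j,i)=(-1)^{j-i}\ \text{ if } j\ge i,\qquad\sigma(j,i)=(-1)^{j-i+1}\ \text{ if } j<i.$$

**Lemma 2.1** *Take nodes $\mathbf w$ with $D(\mathbf w)>0$, and let $1\le h<m$ and $z\in[w_h,w_{h+1}]$. Then $\varphi_i(z)$ has sign $\sigma(h,i)$, and $\Phi_j(w_h)-\Phi_j(z)$ has sign $\sigma(j,h)$ for $1\le j<m$. Moreover, $\Phi_h$ is nonincreasing on $[w_h,w_{h+1}]$.*

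**Proof.** The number $D(\mathbf w)\varphi_i(z)$ is $D(\mathbf w)$ with $w_i$ replaced by $z$. Sorting the nodes gives the first claim.

Next, $D(\mathbf w)(\Phi_j(w_h)-\Phi_j(z))$ is the bracket in (2.1) with its $j$th form replaced by $\varepsilon_{w_h}-\varepsilon_z$. If $j\ne h$, subtract this form from the $h$th one and move it just in front of the latter. This takes $j-h$ transpositions if $j>h$, and $h-j-1$ if $j<h$. In all cases the resulting bracket is a sum of terms $D'(\mathbf y)$ with $\mathbf y$ increasing, which gives the second claim. Replacing the $h$th form by $\partial_z$, for $w_h\le z<w_{h+1}$, gives the third. $\square$

The next lemma describes the error made in interpolating the cumulative sum of a spline.

**Lemma 2.2** *Take nodes $\mathbf w$ with $D(\mathbf w)>0$, and put $Es=Ls-I_{\mathbf w}Ls$ for $s\in S_T$. Then*
$$E\varphi_i(z)=\frac{z-w_i}{k}\,\varphi_i(z).\tag{2.2}$$
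*If $(\varphi_i^+)$ is the Lagrange basis at any nodes $\mathbf w^+$ with $D(\mathbf w^+)>0$, then $E\varphi_i^+$ has sign $(-1)^{h-i}$ on $[w_h,w_{h+1}]$.*

**Proof.** We have $kLQ_t(z)=k\binom{t+k}{k}-(t-z)Q_t(z)$. Hence $z\mapsto kLs(z)-zs(z)$ belongs to $S_T$ whenever $s$ does. Thus $L\varphi_i(z)-(z-w_i)\varphi_i(z)/k$ defines an element of $S_T$. It agrees with $L\varphi_i$ at the nodes, which proves (2.2).

For the second claim, expand $s=\varphi_i^+$ as
$$s=\sum_jc_j(Q_{t_j}-Q_{t_{j-1}})=\sum_jc_j\sum_{t_{j-1}<t\le t_j}Q_t^{k-1},$$
where $Q_{-1}=0$. The matrix of values of this basis at $\mathbf w^+$ is invertible and has nonnegative minors, so $c_j$ has sign $(-1)^{i-j}$. Since $Ls+Us-s$ is constant and $UQ_t^{k-1}=Q_t$,
$$Es=-\sum_jc_j\sum_{t_{j-1}<t<t_j}(Q_t-I_{\mathbf w}Q_t).$$
Now $D(\mathbf w)(Q_t-I_{\mathbf w}Q_t)(z)$ is the determinant of $U^k$ with rows $w_1,\dots,w_m,z$ and columns $t_1,\dots,t_m,t$. For $z\in[w_h,w_{h+1}]$ and $t_{j-1}<t<t_j$, sorting shows that it has sign $(-1)^{h+j+1}$. The claim follows. $\square$

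For $u\in[0,N]$ and $D(\mathbf x)>0$, define
$$\theta_u(\mathbf x)=1-\Phi_a(u),\qquad\text{where } a=\#\{i:x_i<u\}.$$
By Lemma 2.1, $0\le\theta_u\le1$. Also $\theta_u(\mathbf x)=1$ when $u$ is one of the nodes. We can now state the determinant inequality.

**Proposition 2.3** *Let $0\le a<l<m$, $B=[a+1,l]$ and $b=l-a$. Let $\mathbf w$ be increasing with $w_l+1<w_{l+1}$, and let $u\in[0,N]$ satisfy $\#\{i:w_i<u\}=a$. Put $w_i^+=w_i+1\{i\in B\}$, and define:*

- *$\alpha=\sum D(\mathbf x)$, over all $\mathbf x$ with $w_i<x_i\le w_{i+1}$ for $i\in B$ and $x_i=w_i$ for $i\notin B$;*
- *$\beta=\sum D'(\mathbf y)$, over all $\mathbf y$ with $y_i=w_i$ for $i\in B$, $w_i\le y_i<w_{i+1}$ for $i\notin B$, and $y_a<u$ if $a\ge1$.*

*If $\alpha\beta>0$, then $D(\mathbf w)$ and $D(\mathbf w^+)$ are positive and*
$$\alpha\beta\le\frac{\rho^b}{2}\Big(\theta_u(\mathbf w)D(\mathbf w)^2+\theta_u(\mathbf w^+)D(\mathbf w^+)^2\Big).\tag{2.3}$$

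**Proof.** By (2.1), $D(\mathbf w)\ge\beta>0$. Since $\alpha>0$, some $\mathbf x\ge\mathbf w^+$ has $D(\mathbf x)>0$, so $\mathbf w^+\le\mathbf t$ coordinatewise. Take a $k$-step chain from $\mathbf w$ to $\mathbf t$ and replace each term by its coordinatewise maximum with $\mathbf w^+$. This gives a chain from $\mathbf w^+$ to $\mathbf t$, so $D(\mathbf w^+)>0$.

Let $\varphi_i,\Phi_j,\theta$ refer to $\mathbf w$, and let $\varphi_i^+,\Phi_j^+,\theta^+$ refer to $\mathbf w^+$. We write the proof for $a\ge1$. When $a=0$ we have $\theta=\theta^+=1$, and the same proof applies with row and column $a$ of $A$, and all terms involving them, deleted.

*Step 1: the product $\alpha\beta$ as a determinant.* Put $z_a=u$ and $z_h=w_h^+$ for $h\in B$. For $h\in[a,l]$, $1\le j<m$ and $i\in B$, define
$$A_{hj}=\Phi_j(w_h)-\Phi_j(z_h),\qquad V_{ji}=\sum_{w_j<z\le w_{j+1}}\varphi_i^+(z).$$
Then $A_{aa}=\theta$. Since $(w_j,w_{j+1}]\subset[w_j^+,w_{j+1}^+]$, Lemma 2.1 shows that $A_{hj}$ has sign $\sigma(j,h)$ and $V_{ji}$ has sign $\sigma(j,i)$.

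For $a\le c\le l$ put $B_c=[a+1,c]$. Denote principal submatrices by subscripts. By Cramer's rule, $D(\mathbf w)\det A_{[a,c]}$ is the sum defining $\beta$, with $B_c$ in place of $B$. It equals $\beta$ for $c=l$ and is at least $\beta$ for every $c$. In particular $\theta>0$.

Likewise, $D(\mathbf w^+)\det V_{B_c}$ is the sum of $D(\mathbf x)$ over $w_i<x_i\le w_{i+1}$ for $i\in B_c$ and $x_i=w_i^+$ otherwise. Its terms are nonnegative and include $D(\mathbf w^+)$, and it equals $\alpha$ for $c=l$.

Define the Schur complement $\tilde A_{hj}=A_{hj}-A_{ha}A_{aj}/\theta$ for $h\in B$, and put $M^c=\tilde A_{B_c}V_{B_c}$. We have shown that
$$\det M^c>0\quad(a<c\le l),\qquad\alpha\beta=\theta\,D(\mathbf w)D(\mathbf w^+)\det M^l.\tag{2.4}$$

*Step 2: the signs of $I-M^c$.* Evaluation at the nodes shows that $I_{\mathbf w}L\varphi_i^+=L\varphi_i^+(w_m)-\sum_{j<m}V_{ji}\Phi_j$. Hence
$$\sum_{j=1}^{m-1}A_{hj}V_{ji}=\sum_{w_h<z\le z_h}\varphi_i^+(z)-E\varphi_i^+(z_h).$$
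For $h\in B$, the sum on the right equals $\delta_{hi}$. Thus, for $h,i\in B_c$,
$$\delta_{hi}-M^c_{hi}=E\varphi_i^+(w_h^+)+\frac{A_{ha}}{\theta}\Big(\sum_{w_a<z\le u}\varphi_i^+(z)-E\varphi_i^+(u)\Big)+\sum_{j\notin B_c}\tilde A_{hj}V_{ji}.\tag{2.5}$$

Every term on the right has sign $(-1)^{h-i}$. For the first, this is Lemma 2.2. In the second, $A_{ha}$ has sign $(-1)^{h-a-1}$, while $\varphi_i^+(z)$ and $-E\varphi_i^+(u)$ have sign $(-1)^{i-a-1}$. For the third, note that $\tilde A_{ha}=0$. If $j<a$ or $j>c$, then $-\sigma(a,h)\sigma(j,a)=\sigma(j,h)$, so $\tilde A_{hj}$ has sign $\sigma(j,h)$. For such $j$ we also have $\sigma(j,h)\sigma(j,i)=(-1)^{h-i}$.

Let $H^c$ be the matrix of absolute values of $I-M^c$. Then $\det M^c=\det(I-H^c)$. By (2.5), the restriction of $H^{c+1}$ to $B_c$ is entrywise at most $H^c$, and
$$H^l\ge K+R,\qquad\text{where } K_{hi}=|E\varphi_i^+(w_h^+)|,\quad R_{hi}=|A_{ha}\varphi_i^+(u)|/\theta.$$

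*Step 3: each $H^c$ has spectral radius less than one.* For $c=a+1$ this follows from (2.4). Suppose it holds for some $c<l$, and let $H_0$ be the restriction of $H^{c+1}$ to $B_c$. Then $H_0$ has spectral radius less than one, so $(I-H_0)^{-1}\ge0$ entrywise and $\det(I-H_0)>0$. By (2.4), the Schur complement of $I-H_0$ in $I-H^{c+1}$ is positive. The block inversion formula now gives $(I-H^{c+1})^{-1}\ge0$. Applying this inverse to a Perron vector of $H^{c+1}$ shows that the Perron root is less than one.

It follows that $-\log\det M^l=\sum_{n\ge1}\operatorname{tr}\big((H^l)^n\big)/n$. Since $R$ has rank at most one, $\operatorname{tr}\big((H^l)^n\big)\ge\sum_iK_{ii}^n+(\operatorname{tr}R)^n$. This gives a form of Hadamard's inequality for M-matrices, to which we apply the arithmetic–geometric mean inequality:
$$\det M^l\le(1-\operatorname{tr}R)\prod_{i\in B}(1-K_{ii})\le(1-\operatorname{tr}R)\Big(1-\frac{\operatorname{tr}K}{b}\Big)^b.\tag{2.6}$$

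*Step 4: the two traces.* Let $S_B$ be the space of $s\in S_T$ that vanish at $w_i$ for all $i\notin B$. Both $(\varphi_i)_{i\in B}$ and $(\varphi_i^+)_{i\in B}$ are bases of $S_B$. Define endomorphisms of $S_B$ by $\Omega\varphi_i=w_i\varphi_i$ and $\Omega^+\varphi_i^+=w_i^+\varphi_i^+$. Then
$$Es(w_h^+)=\tfrac1k\big((\Omega^+-\Omega)s\big)(w_h^+),\qquad h\in B.$$
Indeed, this holds for $s=\varphi_i$ by (2.2), and hence for all $s\in S_B$. Therefore
$$\operatorname{tr}K=\sum_{i\in B}E\varphi_i^+(w_i^+)=\frac{\operatorname{tr}\Omega^+-\operatorname{tr}\Omega}{k}=\frac bk.$$

Next, $\Phi_a^+-\Phi_a$ belongs to $S_B$ and takes the value $A_{ha}$ at $w_h^+$ for $h\in B$. Hence
$$\theta\operatorname{tr}R=\sum_{h\in B}A_{ha}\varphi_h^+(u)=\Phi_a^+(u)-\Phi_a(u)=\theta-\theta^+.$$
In particular $\theta^+\le\theta$. By (2.4) and (2.6), $\alpha\beta\le\rho^b\theta^+D(\mathbf w)D(\mathbf w^+)$, and (2.3) follows. $\square$

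Averaging (2.3) over the nodes gives the bounds on $P_T$.

**Proposition 2.4** *For every finite $T\subset\mathbb N$, every $f\in\ell_1(\mathbb N)$ and every $r\in[1,\infty]$,*
$$\|LP_Tf\|_\infty\le(4k-3)\|Lf\|_\infty,\qquad\|P_Tf\|_r\le(2k-1)\|f\|_r.\tag{2.7}$$

**Proof.** It suffices to prove, for all $\tau,u\in\mathbb N$, that
$$\sum_z|\Delta P_T1_{[0,\tau]}(z)|\le4k-3,\qquad\sum_z|P_T(u,z)|\le2k-1.\tag{2.8}$$
Indeed, with $s=P_T1_{[0,\tau]}$, summation by parts gives $LP_Tf(\tau)=\langle f,s\rangle=-\langle Lf,\Delta s\rangle$. The $\ell_r$ bound follows from the symmetry of $P_T$ and the Riesz–Thorin theorem.

Suppose first that $T$ is complete, $\tau<N$ and $u\le N$, and restrict the first sum in (2.8) to $z<N$. Draw increasing nodes $\mathbf x$ with probability $D(\mathbf x)^2/Z$, where $Z=\sum_{\mathbf x}D(\mathbf x)^2$. Cramer's rule and the Cauchy–Binet formula, applied to the normal equations, give Jacobi's identity
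$$P_Tf=\mathbb E\,I_{\mathbf x}f.$$
The law of $\mathbf x$ does not depend on the basis chosen for $S_T$, so it is equivariant under reflection. We put $x_0=0$.

For $B=[a+1,l]$ with $0\le a<l<m$, let $\mathcal Y(\mathbf x,B)$ be the set of increasing $\mathbf y$ such that
$$x_{i-1}\le y_i<x_i\quad(i\in B),\qquad x_i\le y_i<x_{i+1}\quad(i\notin B).$$
To such a pair $(\mathbf x,\mathbf y)$ associate
$$w_i=y_i\quad(i\in B),\qquad w_i=x_i\quad(i\notin B).\tag{2.9}$$
Then $\mathbf w$ is increasing and $w_l+1\le x_l<w_{l+1}$. In the notation of Proposition 2.3, $\mathbf x$ occurs in the sum $\alpha$, and $\mathbf y$ occurs in the sum $\beta$ whenever $y_a<u\le y_{a+1}$. The condition on $y_a$ is void if $a=0$.

*The first bound.* Let $l=\#\{i:x_i\le\tau\}$, so that $I_{\mathbf x}1_{[0,\tau]}=\Phi_l$. This function is constant if $l\in\{0,m\}$. Otherwise its variation on $[x_l,x_{l+1}]$ is $1$, by Lemma 2.1.

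Fix $b\ge1$. If $b\le l<m$, put $a=l-b$ and let $v_b$ be the variation of $\Phi_l$ on $[x_a,x_{a+1}]$. Otherwise put $v_b=0$. By Cramer's rule,
$$D(\mathbf x)\,\partial_z\Phi_l=\sum D'(y_1,\dots,y_{l-1},z,y_{l+1},\dots,y_{m-1}),$$
where $x_i\le y_i<x_{i+1}$ for $i\ne l$. Take absolute values, sort the arguments, and sum over $z\in[x_a,x_{a+1})$. Each nonzero term comes from an element of $\mathcal Y(\mathbf x,B)$, and each element arises at most twice. Hence
$$D(\mathbf x)v_b\le2\sum_{\mathbf y\in\mathcal Y(\mathbf x,B)}D'(\mathbf y).$$

Multiply by $D(\mathbf x)$, sum over $\mathbf x$, and group the terms according to (2.9). Both $\mathbf w$ and $\mathbf w^+$ have exactly $l$ coordinates in $[0,\tau]$. Thus either one determines $B$, and $\mathbf w\mapsto\mathbf w^+$ is injective. Proposition 2.3 with $u=w_{a+1}$ gives
$$Z\,\mathbb Ev_b\le\rho^b\sum_{\mathbf w}\big(D(\mathbf w)^2+D(\mathbf w^+)^2\big)\le2\rho^bZ.$$
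By reflection, the same bound holds for the $b$th interval to the right of $[x_l,x_{l+1}]$. The expected variation of $\Phi_l$ on $[0,N]$ is therefore at most $1+4\sum_{b\ge1}\rho^b=4k-3$.

*The second bound.* By Jacobi's identity it suffices to bound $\mathbb E\sum_i|\varphi_i(u)|$. The sum equals $1$ if $u\in\mathbf x$. If $u\notin\mathbf x$, let $a=\#\{i:x_i<u\}$. Since $\varphi_i=\Phi_i-\Phi_{i-1}$ and $0\le\Phi_a(u)\le1$,
$$\sum_i|\varphi_i(u)|\le1+2\sum_{b\ge1}\big(|1-\Phi_{a+b}(u)|+|\Phi_{a-b}(u)|\big).\tag{2.10}$$
Fix $b\ge1$ and suppose that $l=a+b<m$. In (2.1), replace the $l$th form by $\varepsilon_u-\varepsilon_{x_{a+1}}$, and subtract it from the $a$th form if $a\ge1$. Sorting and expanding gives
$$D(\mathbf x)\,|1-\Phi_l(u)|=\sum_{\mathbf y\in\mathcal Y(\mathbf x,B):\ y_a<u\le y_{a+1}}D'(\mathbf y).$$

Again multiply by $D(\mathbf x)$, sum, and group by (2.9). Both $\mathbf w$ and $\mathbf w^+$ have exactly $a$ coordinates below $u$, so either one determines $B$ and $\mathbf w\mapsto\mathbf w^+$ is injective. Moreover $u\notin\mathbf w^+$. Hence (2.3) yields
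$$\mathbb E\big[|1-\Phi_{a+b}(u)|;\,u\notin\mathbf x\big]\le\rho^b\Big(\mathbb E[\theta_u(\mathbf x);\,u\notin\mathbf x]+\tfrac12\mathbb P(u\in\mathbf x)\Big).$$
Reflection gives the same bound for $|\Phi_{a-b}(u)|$, with $1-\theta_u$ in place of $\theta_u$. The two right-hand sides add up to $\rho^b$. By (2.10),
$$\mathbb E\sum_i|\varphi_i(u)|\le1+2\sum_{b\ge1}\rho^b=2k-1.$$

*Arbitrary $T$.* Put $T_N=T\cup[N-k+1,N]$. We claim that, for finitely supported $f$,
$$\|P_{T_N}f-P_Tf\|_2\to0\quad\text{as }N\to\infty.\tag{2.11}$$
Let $g=f-P_Tf$, and choose $N_0$ such that $[0,N_0]$ contains $T$ and the support of $g$. The difference in (2.11) is $P_{T_N}g$. Write it as $s+\pi$, with $s\in S_T$ and $\pi$ a polynomial of degree less than $k$ on $[0,N]$. Then $\sum_{N_0<z\le N}\pi(z)^2\le\|g\|_2^2$. After rescaling to the unit interval, equivalence of norms on polynomials gives $\max_{[0,N]}|\pi|=O(N^{-1/2})$. Thus $\|P_{T_N}g\|_2^2=\langle g,\pi\rangle\to0$, which proves (2.11). Fatou's lemma now gives (2.8). $\square$

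## 3 Marshall inequality

We return to the projection onto $\mathcal C$. Every $f\in\mathcal C$ tends to zero, so $k$ successive summations give the mixture representation $f=\sum_t\big((-\Delta)^kf\big)(t)\,Q_t$; see Lefèvre and Loisel (2013). The partial sums increase to $f$, and hence converge in $\ell_2$. Thus $\mathcal C$ is the closed convex cone generated by the $Q_t$.

We begin with the lower bounds. They use geometrically spaced knots, a classical test case for ordinary splines; see Höllig (1981) and Shadrin (2001).

**Proposition 3.1** *For every $c<2k-1$ there are finitely supported pmfs $p,q$ with $\|\hat F-\hat G\|_\infty>c\|F-G\|_\infty$. There are also finitely supported pmfs with $\|\hat p-\hat q\|_1>c\|p-q\|_1$.*

**Proof.** Fix $m$ and reals $\gamma_1,\dots,\gamma_m$, and take $t_j=\nu^j$ with $\nu$ a large integer. Define $f$ by $Lf=\gamma_j$ on $(t_{j-1},t_j]$ and $Lf=0$ beyond $t_m$. Then $f$ is finitely supported and sums to zero. Write
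$$P_Tf=\sum_j(C_j-C_{j-1})\frac{Q_{t_j}}{\|Q_{t_j}\|_1},\qquad C_0=0.$$

Let $\nu\to\infty$. Then $Q_{t_i}(z)/Q_{t_i}(0)-(1-z/t_i)_+^{k-1}\to0$ uniformly in $z$. The inner product of $Q_{t_i}/Q_{t_i}(0)$ with $Q_{t_j}/\|Q_{t_j}\|_1$ therefore tends to $1$, $k/(2k-1)$ or $0$, according as $j<i$, $j=i$ or $j>i$. Its inner product with $f$ tends to $\gamma_i$, by summation by parts. The normal equations thus converge to the nonsingular system
$$kC_i+(k-1)C_{i-1}=(2k-1)\gamma_i,\qquad1\le i\le m.$$

If $\gamma_i=(-1)^i$, then $\|Lf\|_\infty=1$ and $|LP_Tf(t_m)|=|C_m|\to(2k-1)(1-\rho^m)$.

If $\gamma=(1,0,\dots,0)$, then $\|f\|_1=2$ and $C_i\to(1+\rho)(-\rho)^{i-1}$. The pmf $Q_{t_j}/\|Q_{t_j}\|_1$ gives mass tending to one to $(t_{j-1},t_j]$. So $\|P_Tf\|_1$ has the same limit as $\sum_j|C_j-C_{j-1}|$, and this limit tends to $2(2k-1)$ as $m\to\infty$.

In both cases, for large $m$ and $\nu$, the map $P_T$ multiplies the relevant norm of $f$ by more than $c$. By (2.11) this remains true after completing $T$. So assume that $T$ is complete and that $f$ is supported on $[0,N]$.

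Let $s$ be the pmf proportional to $\sum_{t\in T}Q_t$; it is positive on $[0,N]$. Let $g$ be supported on $[0,N]$ and satisfy $\langle g,Q_t\rangle=1\{t\notin T\}$ for $t\le N$. Since $g\perp S_T$, it sums to zero. For small $\epsilon>0$ and much smaller $\eta\ge0$, the sequence $p_\eta=s-\epsilon g+\eta f$ is a pmf, and $s_\eta=s+\eta P_Tf$ belongs to $\mathcal C$.

The inner product $\langle s_\eta-p_\eta,Q_t\rangle$ vanishes for $t\in T$. It also vanishes for $t>N$, since $Q_t$ is then a polynomial of degree less than $k$ on $[0,N]$. For the remaining $t$ it equals $\epsilon+O(\eta)>0$. Hence $\hat p_\eta=s_\eta$, and the pair $p_\eta,p_0$ with $\eta>0$ has the required property. $\square$

The main result now follows from Propositions 2.4 and 3.1.

**Theorem 3.2** *Let $k\ge2$, and let $p,q$ be arbitrary pmfs on $\mathbb N$ with distribution functions $F,G$. Then*
$$\|\hat F-\hat G\|_\infty\le(4k-3)\|F-G\|_\infty\tag{3.1}$$
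*and*
$$\|\hat p-\hat q\|_r\le(2k-1)\|p-q\|_r,\qquad1\le r\le\infty.\tag{3.2}$$
*No constant below $2k-1$ is valid for all $p,q$ in (3.1), or in (3.2) with $r=1$.*

**Proof.** Let $\Pi_N$ be the projection onto the cone generated by $Q_0,\dots,Q_N$. The faces of this cone span the spaces $S_T$, $T\subset[0,N]$. The points projected into the relative interior of a given face form a convex set, on which $\Pi_N=P_T$. These sets cut the segment from $q$ to $p$ into finitely many intervals. Since $\Pi_N$ is continuous, $\Pi_Np-\Pi_Nq$ is a convex combination of the sequences $P_T(p-q)$. By Proposition 2.4, both inequalities hold for $\Pi_N$.

The cones increase to a dense subset of $\mathcal C$, so $\Pi_Np\to\hat p$ and $\Pi_Nq\to\hat q$ in $\ell_2$. Pointwise convergence and Fatou's lemma give (3.1) and (3.2). The last claim is Proposition 3.1. $\square$

In particular, $\|\hat F_n-F\|_\infty\le(4k-3)\|\mathbb F_n-F\|_\infty$ for every $F$ with a $k$-monotone pmf. For an i.i.d. sample from any $F$ on $\mathbb N$, the inequality of Massart (1990) gives
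$$\mathbb P\big(\sqrt n\,\|\hat F_n-\hat F\|_\infty>(4k-3)z\big)\le2e^{-2z^2},\qquad z>0.$$

For $k\ge3$ the mass of $\hat p$ can exceed one. Giguelay (2017) therefore also studies the $k$-monotone pmf $\tilde p$ that is closest to $p$ in $\ell_2$. Write $\tilde F$ for its distribution function.

**Corollary 3.3** *For $k\ge2$ and all pmfs $p,q$ on $\mathbb N$, we have $\|\tilde F-\tilde G\|_\infty\le(1+\sqrt k)(4k-3)\|F-G\|_\infty$.*

**Proof.** Since $\|Q_t\|_2/\|Q_t\|_1\to0$, the simplices with vertices $Q_t/\|Q_t\|_1$, $t\le N$, increase to a dense subset of the closed convex set $\{f\in\mathcal C:\sum f\le1\}$. Let $f$ be the projection of $p$ onto this set. If $\sum f<1$, then $\langle f-p,Q_t/Q_t(0)\rangle\ge0$ for all $t$, and letting $t\to\infty$ gives a contradiction. Hence $f=\tilde p$.

We may thus repeat the proof of Theorem 3.2 with these simplices. The linear maps attached to their faces are
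$$g\mapsto P_Tg-\Big(\sum_zP_Tg(z)\Big)\frac{e}{\|e\|_2^2},\qquad e=P_T1_{[0,t_m]}.$$
Now $\|e\|_2^2\ge\|Q_{t_m}\|_1^2/\|Q_{t_m}\|_2^2\ge\|Q_{t_m}\|_1/Q_{t_m}(0)=(t_m+k)/k$. Therefore $\|Le\|_\infty\le\sqrt{t_m+1}\,\|e\|_2\le\sqrt k\,\|e\|_2^2$. Since $|\sum_zP_Tg(z)|\le\|LP_Tg\|_\infty$, the result follows from (2.7). $\square$

Finally, Balabdaoui and Durot (2015) conjectured that $\sqrt n(\hat F_n-\mathbb F_n)$ has a nondegenerate limit in the convex case. Theorem 3.2 identifies the exceptions, for every $k\ge2$ and whether or not the support is finite.

**Corollary 3.4** *Let the sample be i.i.d. from a $k$-monotone pmf $p$. If $(-\Delta)^kp(t)>0$ whenever $p(t)>0$, then $\sqrt n\|\hat F_n-\mathbb F_n\|_\infty\to0$ in probability. Otherwise, no weak limit point of $\sqrt n(\hat F_n-\mathbb F_n)$ in $\mathbb R^{\mathbb N}$ is degenerate.*

**Proof.** In the first case, fix $N$ with $p(N)>0$. Let $G_n$ equal $\mathbb F_n$ on $[0,N)$ and $F$ on $[N,\infty)$. Its increments agree with $p$ beyond $N$ and converge to $p$ almost surely. Since $(-\Delta)^kp>0$ on $[0,N]$, they eventually form a $k$-monotone pmf. Then (3.1) and the triangle inequality give
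$$\|\hat F_n-\mathbb F_n\|_\infty\le(4k-2)\sup_{z\ge N}|\mathbb F_n(z)-F(z)|.$$
If the support is finite, take $N$ to be its largest point, so that the right-hand side vanishes. If it is infinite, apply Donsker's theorem and let $N\to\infty$.

In the second case, choose $t$ with $p(t)>0=(-\Delta)^kp(t)$. We have
$$\sqrt n\,(-\Delta)^k(\hat p_n-\bar p_n)(t)\ge-\sqrt n\,(-\Delta)^k\bar p_n(t).$$
The right-hand side is asymptotically normal with variance $\sum_j\binom kj^2p(t+j)>0$. So no subsequence of the left-hand side converges in distribution to a constant. This proves the claim, because the left-hand side is a fixed linear combination of finitely many coordinates of $\sqrt n(\hat F_n-\mathbb F_n)$. $\square$
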